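# Low-Precision Preconditioning: A Sharp Limit for Krylov Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The HALP algorithm reaches high accuracy with a bit width that grows like $\log\kappa$, where $\kappa$ is the condition number. Its authors suggest preconditioning as a remedy, but a preconditioner must be stored too. For least squares in high dimension, we determine how much a preconditioner can help when it is limited to $b$ bits per entry, in any encoding. It can lower the worst-case condition number only by a factor $2^{O(b)}$. Even so, the optimal number of iterations for a Krylov method such as conjugate gradients is
$$\exp\Big(\sqrt{\log_2\kappa\,/\,b}\Big)\cdot\log(1/\epsilon),$$
up to factors polylogarithmic in $\kappa$ and an additive $\log_2 b+O(1)$ in $b$. The lower bound holds for every way of choosing and encoding the preconditioner. The upper bound uses preconditioners that only cluster the spectrum. We also show that the restriction to Krylov methods is necessary: with the same storage, a method that manipulates digits can use exponentially fewer passes over the data.

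## 1 Introduction

Training a linear model with squared loss amounts, after scaling, to the problem
$$\text{minimize } f(w)=\tfrac12 w^THw-g^Tw\quad\text{over } w\in\mathbb R^d,\qquad I\preceq H\preceq\kappa I. \tag{1}$$
The Hessian $H$ depends on the examples, and $g$ also depends on the labels. A full-precision gradient costs one *pass* over the data. The goal is a point with $f(\hat w)-f(w^*)\le\epsilon\,(f(0)-f(w^*))$.

De Sa et al. [1] showed that $O(\log(1/\epsilon))$ passes suffice when the remaining work is done with about $\log_2(\kappa\sqrt d)$ bits per number. (Their $\kappa$ is defined by the individual losses, so it is at least the condition number of $H$.) They observed that their algorithm, HALP, degrades suddenly once $\kappa$ is too large for the bit width, and they proposed combining it with preconditioning.

How far can this proposal go? With unlimited precision one could simply store $H^{-1}$. The question has content when the preconditioner is also low-precision. We therefore allow it to be an arbitrary function of $bd^2/2$ stored bits, essentially $b$ for each entry of a symmetric matrix or triangular factor. Throughout, $b$ measures this storage rather than the width of the iterates.

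We make the following contributions.

- In Section 3, we show that such a preconditioner lowers the worst-case condition number by a factor of at most $16^{b+1}$. For a stationary outer loop like HALP's, the need for $\Omega(\log\kappa)$ bits remains.
- In Section 4, we prove our main result, a lower bound for every Krylov outer loop, and match it down to the constant in the exponent. Allowing $K$ passes per constant-factor reduction divides the requirement of $\log_2\kappa$ bits by essentially $\ln^2K$, and by no more.
- In Section 5, we give a non-Krylov method that can beat this lower bound exponentially.

**Table 1.** Worst-case passes needed to reduce the objective gap by a factor of four, for large $d$. Tildes hide powers of $\log\kappa$.

| Outer loop | Bits per entry | Passes | Source |
|---|---|---|---|
| any | $0$ | $\Theta(\sqrt\kappa)$ | [4] |
| stationary | $b$ | $\Omega(\kappa/16^b)$ | Theorem 1 |
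| any Krylov method | $b$ | $\tilde\Omega\big(\exp\sqrt{\log_2\kappa/(b+\log_2b+O(1))}\big)$ | Theorem 2 |
| conjugate gradients | $b$ | $\tilde O\big(\exp\sqrt{\log_2\kappa/b}\big)$ | Theorem 3 |
| checkpointed lifting | $\log_2d+O(1)$ | $O(\log^2(d\kappa))$ | Theorem 4 |

## 2 Related work

Low-precision preconditioners are widely used, and their analyses give sufficient conditions for particular factorizations and rounding schemes [2, 3]. The matrix–vector lower bounds of Dereziński, Epperly and Meyer [4] cover all algorithms but allow no stored information about the matrix. A memory lower bound for preconditioners appears in [5], for a different goal, statistical risk. We know of no earlier tight bound on the iteration count over all encodings of a preconditioner.

It is classical that conjugate gradients (CG) responds to eigenvalue clusters as well as to the condition number [6, 8], and that potential theory describes this [7]. The closest lower bound is due to Musco, Musco and Sidford [9], who bound the degree of polynomials that are small around one fixed, geometrically spread spectrum. In our setting the preconditioner reshapes the spectrum, so we must price every possible reshaping. We do this with logarithmic energy, as in the large deviation theory of Ben Arous and Guionnet [10].

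Section 5 combines Dixon's lifting [12], Storjohann's outer product form of the inverse (see [14]), and checkpoints in the style of Hellman [15]. Eberly et al. [16] give a related compact inverse over finite fields, and Kelner [13] recently improved the bit complexity of approximate solving without stored information. We claim no novelty for these ingredients.

## 3 Warmup: Reducing the condition number

We first define the model, and then consider the usual goal of preconditioning.

**Representation.** A *$b$-bit codebook* is a set $\mathcal M$ of at most $2^{bd^2/2}$ real symmetric positive definite matrices. After seeing $H$, but before seeing $g$, an encoder picks some $M\in\mathcal M$. Its computation is unrestricted, and $M$ is then applied exactly. This covers rounded inverses, rounded Cholesky or QR factors, and any other format of the same size.

**Relation to HALP.** Suppose HALP's inner loop runs on a low-precision copy of the data whose Hessian is $\hat H$, with step size $\alpha\le1/\|\hat H\|$ and no saturation. Its rounding is unbiased, so an epoch of length $T$ moves the anchor $\tilde w$ in expectation by
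$$-M\nabla f(\tilde w),\qquad M=\alpha\sum_{t<T}(I-\alpha\hat H)^t.$$
This is a stationary iteration whose preconditioner is determined by the stored bits. Any such iteration has worst-case contraction factor at least $(\kappa'-1)/(\kappa'+1)$, where $\kappa'$ is the ratio of the extreme eigenvalues of $MH$.

**Theory.** An elementary volume argument bounds this ratio.

**Theorem 1.** *Let $d$ be even and $\kappa\ge16$. For every $b$-bit codebook there is an $H$ as in (1) such that $\kappa'\ge\kappa/16^{b+1}$ for every $M\in\mathcal M$.*

At fixed precision, then, the usual bound of $O(\sqrt{\kappa'}\log(1/\epsilon))$ iterations for CG improves only by a constant factor.

## 4 The best preconditioner for a Krylov method

The true iteration count behaves very differently. We define it, state the two bounds, and explain where they come from.

**Krylov methods.** After $K$ iterations, a Krylov method with preconditioner $M$ outputs a point of
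$$\operatorname{span}\{Mg,\ (MH)Mg,\ \dots,\ (MH)^{K-1}Mg\}.$$
Examples are the stationary iteration, any schedule of step sizes and momentum, CG, and right-preconditioned LSQR. We assume exact arithmetic.

The error of such a point is $\rho(MH)w^*$ for a polynomial $\rho$ of degree at most $K$ with $\rho(0)=1$. Its relative objective gap is $\sum_i\pi_i\rho(\lambda_i)^2$. Here the $\lambda_i$ are the eigenvalues of $MH$, and $\pi$ ranges over all probability vectors as $g$ varies. By the minimax theorem (see [6]), the best worst-case iteration count is exactly
$$k_\epsilon(MH)=\min\{\deg\rho:\ \rho(0)=1,\ \ \rho(\lambda_i)^2\le\epsilon\text{ for all }i\},$$
and CG attains it.

**Theory.** In both theorems, $\kappa$ exceeds an absolute constant, $0<\epsilon\le1/4$, and $C$ is an absolute constant.

**Theorem 2 (lower bound).** *For every $d$ and $\kappa$ there is a distribution on Hessians satisfying (1) with the following property. For every $b\ge1$ and every $b$-bit codebook, with probability at least $1-e^{-d^2}$, all $M\in\mathcal M$ satisfy*
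$$k_\epsilon(MH)\ \ge\ \min\left\{\frac{d}{2\ln^2\kappa},\ \ \frac{\ln(1/\epsilon)}{2}\left(\frac1{\ln^5\kappa}\exp\sqrt{\frac{\log_2\kappa}{b+\log_2b+C}}-1\right)\right\}.$$

The distribution does not depend on the codebook, so randomizing the codebook or the encoder does not help.

**Theorem 3 (upper bound).** *For every $d$ and every $1\le b\le\log_2\kappa$ there is a $b$-bit codebook such that every $H$ in (1) has an $M\in\mathcal M$ with*
$$k_\epsilon(MH)\ \le\ \min\left\{d,\ \ C\ln(1/\epsilon)\,\ln^2\kappa\ \exp\sqrt{\frac{\log_2\kappa}{b}}\right\}.$$
*Every matrix in this codebook has condition number less than $8$.*

Together, the theorems show that $K$ passes per factor of four are possible with
$$b=(1+o(1))\,\frac{\log_2\kappa}{\ln^2K}$$
bits per entry, and with no fewer. This holds whenever $\ln\ln\kappa\ll\ln K\ll\sqrt{\ln\kappa}$ and $d>2K\ln^2\kappa$. At any fixed bit width, the optimal count in high dimension is below every power of $\kappa$ and above every power of $\log\kappa$.

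**Intuition.** Split a log-uniform spectrum into $m$ levels of $d/m$ eigenvalues. Eigenvalues repel each other, so squeezing one level into a cluster of relative width $\kappa^{-1/m}$ costs about $(d/m)^2\log(\kappa)/m$ bits. The total is about $\log(\kappa)/m^2$ bits per entry.

A polynomial that is small on these clusters needs a constant factor more roots at each level than at the level below, in order to cancel the growth caused by the lower roots. Its degree is therefore $e^{\Theta(m)}$. The proof of Theorem 2 shows that no other arrangement of the spectrum is cheaper.

## 5 Beyond Krylov methods

Without stored information, no algorithm beats CG by more than a constant factor in the worst case [4]. One might therefore expect Theorem 2 to extend to all algorithms. It does not.

**Lifting.** Suppose first that $H$ is an integer matrix. Put $B=2^p$ and $A=BH+I$, so that $A/B$ is a tiny perturbation of $H$. Starting from an integer vector $r_0=r$, iterate
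$$c_i=r_i\bmod B,\qquad r_{i+1}=(r_i-c_i)/B-Hc_i.$$
Then $Br_{i+1}=r_i-Ac_i$. Hence $\mathrm{Lift}(r,n)=\sum_{i<n}B^ic_i$ solves $Az\equiv r\pmod{B^n}$ using $n$ passes. The solution is unique modulo $B^n$ because $\det A$ is odd.

**Algorithm.** We solve some reference problems digit by digit in advance, and save their rescaled gradients once every $k$ digits. These checkpoints are the quantities that an exact run of bit centering [1] would produce. Below, $\{\cdot\}$ is the entrywise fractional part, and "smod" is the residue of least absolute value.

> **Algorithm 1: Checkpointed lifting**
>
> **given:** an integer $k\ge5$. Set $R=B^k$.
>
> *Before seeing $g$:*
> 1. Compute a Smith form $A=U\operatorname{diag}(s_1,\dots,s_d)V$, with $U,V$ unimodular and $s_{j+1}\mid s_j$. Put $a_j=V^{-1}e_j/s_j$ and $a_j'=U^{-T}e_j/s_j$.
> 2. Let $J$ be the number of $s_j$ exceeding $R$. Put $s=s_{J+1}$ (or $1$ if $J=d$) and $m_j=\lceil\log_Rs_j\rceil$.
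> 3. Store $s$. For each $j\le J$, store $s_j$, the vectors $u_{ji}=A\{R^ia_j\}$ for $0\le i<m_j$, and the vectors $u'_{ji}=A\{R^ia'_j\}$ for $0\le i\le m_j+1$.
>
> *Given $g$:*
>
> 4. Set $z=\mathrm{Lift}(g,2k)$ and $\beta_{ji}=(Ru'_{ji}-u'_{j,i+1})^Tz\ \operatorname{smod}\ R^2$.
> 5. Let $\sigma_j$ be the integer nearest to $s_j\sum_{i=0}^{m_j}R^{-i-1}\beta_{ji}$.
> 6. Let $t_{ji}$ be the base-$R$ digits of $sR^2\sigma_j\bmod s_j$.
> 7. Set $z'=\mathrm{Lift}\big(sR^2g-\sum_{j,i}t_{ji}u_{ji},\,4k\big)\ \operatorname{smod}\ R^4$, and **return** $\hat w=Bz'/(sR^2)$.

**Theory.** Write $\|w\|_H^2=w^THw$.

**Theorem 4.** *(i) Let $H$ be a positive definite integer matrix with condition number at most $\kappa$ and absolute row sums below $2^p$, where $2^p\ge d$. Let $g$ be an integer vector with $\|g\|_\infty<2^p$. For every $b>0$, a polynomial-time method that stores $bd^2/2$ bits about $H$ and makes $O(1+p/b)$ passes achieves $\|\hat w-w^*\|_H\le2^{1-p}\kappa\,\|w^*\|_H$.*

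*(ii) For arbitrary real $H$ and $g$ in (1), $b=\log_2d+O(1)$ bits per entry and $O(\log^2(d\kappa))$ passes reduce the gap by a factor of four. Every gradient is taken at an offset in $\{0,1\}^d$ from the anchor.*

For example, take $\log_2\kappa=(\log_2d)^3$ and $b$ as in (ii). By Theorem 2, every preconditioned Krylov method needs $d/\operatorname{polylog}(d)$ passes, although $d$ passes suffice with no preconditioner at all. Checkpointed lifting needs $O(\log^6d)$.

## 6 Conclusion

A low-precision preconditioner cannot remove the tradeoff between bits and conditioning by lowering the condition number. It can weaken the tradeoff by clustering the spectrum, and we have determined by how much.

These results are asymptotic. The codebook of Theorem 3 is not explicit, and we do not claim that either upper bound is practical. Theorem 2 concerns real Hessians and a single symmetric positive definite preconditioner. Whether it extends to nonsymmetric or varying preconditioners remains open.

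## A Proofs

We set up notation, prove three lemmas, and then prove the theorems. The absolute constant $C$ may change from line to line.

For positive definite $A$, let $x(A)$ list the logarithms of its eigenvalues in increasing order. Define
$$\Gamma(t)=-\ln(1-e^{-|t|}),\qquad \mathcal E(x)=\sum_{i<j}\Gamma(x_j-x_i),\qquad S(x)=\tfrac12\sum_{i<j}(x_j-x_i).$$
Note that $\ln^+(1/|t|)\le\Gamma(t)\le\ln^+(1/|t|)+1$.

The measure $d\omega=\det(A)^{-(d+1)/2}dA$ is invariant under $A\mapsto TAT^T$. For $A=Q\operatorname{diag}(e^x)Q^T$, Weyl's integration formula gives
$$d\omega=c_d\prod_{i<j}2\sinh\tfrac{x_j-x_i}2\ dx\,dQ=c_d\,e^{S(x)-\mathcal E(x)}\,dx\,dQ, \tag{2}$$
where $dQ$ is Haar measure.

Let $\mathcal B_s(A)=\{A':e^{-s}A\preceq A'\preceq e^sA\}$. Its volume $\omega_s$ does not depend on $A$, and "uniform on $\mathcal B_s(A)$" refers to $\omega$. We use four facts.

- If $W$ is uniform on $\mathcal B_s(I)$, then $A^{1/2}WA^{1/2}$ is uniform on $\mathcal B_s(A)$ and has the eigenvalues of $WA$.
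- If $A'\in\mathcal B_s(A)$, then $\|x(A')-x(A)\|_\infty\le s$.
- Moving log-eigenvalues by at most $s'$, with eigenvectors fixed, maps $\mathcal B_s(A)$ into $\mathcal B_{s+s'}(A)$.
- For $s\ge1$, substituting $x\mapsto sx$ in (2) and using $\sinh(sz)\le se^{(s-1)z}\sinh z$ gives
$$\omega_s\le e^{(s-1)d^2}\omega_1. \tag{3}$$

The first lemma says that tight clusters are unlikely.

**Lemma 1.** *For any $A_0$, if $A$ is uniform on $\mathcal B_1(A_0)$, then $\mathbf E\,e^{\mathcal E(x(A))}\le e^{Cd^2}$.*

*Proof.* Let $x^0=x(A_0)$ and $\Omega=\{Q:Q\operatorname{diag}(e^{x^0})Q^T\in\mathcal B_2(A_0)\}$. Every member of $\mathcal B_1(A_0)$ has $Q\in\Omega$ and $\|x-x^0\|_\infty\le1$. By (2),
$$\omega_1\,\mathbf E\,e^{\mathcal E}\le c_d\,|\Omega|\,2^d\,e^{S(x^0)+d^2/2}.$$

Conversely, take $Q\in\Omega$ and $x_i-x_i^0\in[\frac{2i-1}{2d},\frac{2i}{2d}]$. The resulting matrix lies in $\mathcal B_3(A_0)$, and $x_j-x_i\ge x_j^0-x_i^0+\frac{j-i}{2d}$ for $i<j$. Thus $S(x)\ge S(x^0)$ and $\mathcal E(x)\le Cd^2$, so
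$$\omega_3\ge c_d\,|\Omega|\,(2d)^{-d}e^{S(x^0)-Cd^2}.$$
Divide the two bounds and apply (3). ∎

The second lemma says that a fixed preconditioner is unlikely to compress any substantial part of a log-uniform spectrum.

**Lemma 2.** *Fix $M\succ0$ and $\ell>0$. Let $\Lambda=\operatorname{diag}(e^{\ell i/d})$, let $Q$ be Haar orthogonal, and put $x^0=x(\Lambda^{1/2}QMQ^T\Lambda^{1/2})$. Define*
$$\mathcal D=\frac d\ell\ \min_{y_1\le\dots\le y_d}\ \sum_i\big(x_i^0-y_i-\ell i/d\big)^2.$$
*Then $\mathbf E\,e^{(1-\theta)\mathcal D/2}\le\theta^{-d^2/2}$ for $0<\theta\le1$.*

*Proof.* We may assume $M=\operatorname{diag}(e^{m_i})$ with $m_i$ nondecreasing. Put $s_i=x_i^0-\ell i/d$ and $D_i=\sum_{j\le i}(s_j-m_j)$. Taking determinants gives $D_d=0$.

The product of the largest $d-i$ eigenvalues is $\|\wedge^{d-i}(\Lambda^{1/2}QM^{1/2})\|^2$. Bound this above by submultiplicativity, and below by the square of the trailing principal minor. This gives
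$$0\le D_i\le-2\ln|\det Q_i|,$$
where $Q_i$ is the trailing $(d-i)\times(d-i)$ block of $Q$.

The Gindikin–Karpelevich formula for $SL_d(\mathbb R)$ [11], evaluated at $\theta$ times the half-sum of the positive roots, states that
$$\mathbf E\prod_{i=1}^{d-1}|\det Q_i|^{\theta-1}=\prod_{i<j}\frac{\mathrm B(\theta(j-i)/2,\ 1/2)}{\mathrm B((j-i)/2,\ 1/2)},$$
where $\mathrm B$ is the beta function. Since $a\,\mathrm B(a,1/2)$ increases with $a$, each factor is at most $1/\theta$. It remains to show that $\mathcal D\le\sum_iD_i$.

Let $y_i$ be the slopes of the greatest convex minorant of the partial sums of $s$, and put $D_i^*=\sum_{j\le i}(s_j-y_j)$. The partial sums of $m$ are also a convex minorant, so $0\le D_i^*\le D_i$. Moreover, $y_{i+1}=y_i$ whenever $D_i^*>0$. Summation by parts and $s_i-s_{i+1}\le\ell/d$ give
$$\sum_i(s_i-y_i)^2=\sum_{i<d}D_i^*\,(s_i-s_{i+1})\le\frac\ell d\sum_iD_i.\qquad∎$$

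The third lemma is the main step. If a polynomial of low degree is small on a spectrum, then that spectrum is either tightly clustered or far from every spread-out distribution.

**Lemma 3.** *Let $\ell$ be large and $K\ge1$. Let $\rho(\lambda)=\prod_{m=1}^K(1-\lambda e^{-r_m})$ with $r_m$ real, and put*
$$c=\tfrac12\ln(1/\epsilon),\qquad \gamma=\ln\big(\ell^4(1+K/c)\big).$$
*Let $\nu,\nu_0$ be compactly supported measures on $\mathbb R$ with bounded densities, equal mass in $[1-1/\ell,1]$, and distribution functions $F,F_0$. Suppose that $\nu_0$ has density at most $1/\ell$, and that $\rho(e^x)^2\le\epsilon$ on the support of $\nu$. Then*
$$\mathcal I:=\iint\Gamma(x-x')\,d\nu\,d\nu+\int(F-F_0)^2dx\ \ge\ \frac{\ell}{(\gamma+3)^2}-8.$$

*Proof.* We may assume $\gamma^2\le\ell/8$ and $\mathcal I\le\ell$, since otherwise the claim is immediate. Also $\gamma\ge3$.

*Step 1: $\mathcal I$ is a planar energy.* Place $\nu$ on the positive real axis of $\mathbb C$ by $x\mapsto e^x$. Spread $\nu_0$ uniformly over the circles $|\lambda|=e^x$. Let $\mu$ be the second measure minus the first.

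We have $\ln|e^x-e^{x'}|=\max(x,x')-\Gamma(x-x')$, and averaging either point over its circle leaves just $\max(x,x')$. Since $\mu$ has total mass zero, it follows that $-\iint\ln|\lambda-\lambda'|\,d\mu\,d\mu=\mathcal I$. This energy is $1/(2\pi)$ times the Dirichlet integral of the potential of $\mu$. Therefore every compactly supported Lipschitz function $\phi$ satisfies
$$\mathcal I\ge2\int\phi\,d\mu-\frac1{2\pi}\int_{\mathbb C}|\nabla\phi|^2. \tag{4}$$

*Step 2: a test function built from $\rho$.* The function $G=\ln^+(|\rho|/\sqrt\epsilon)$ is nonnegative, subharmonic and locally Lipschitz. It vanishes where $\nu$ was placed. Define
$$v(x)=c+\sum_m(x-r_m)_+,\qquad \zeta(x)=\sum_me^{-|x-r_m|},\qquad U(x)=\int_{-\infty}^xv\,d\nu_0.$$
For $0\le r\le1$, the function $\vartheta\mapsto\ln|1-re^{i\vartheta}|$ has mean zero and root mean square at most $r$, by its Fourier series. Hence, on the circle $|\lambda|=e^x$, the mean of $G$ is at least $v(x)$ and its root mean square is at most $v(x)+\zeta(x)$.

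Take $\phi=G\cdot\chi(\ln|\lambda|)$. Here $\chi$ is Lipschitz and nonincreasing, constant near $-\infty$, and zero near $+\infty$. Subharmonicity gives $\int\nabla G\cdot\nabla(G\chi^2)\le0$, so $\int|\nabla\phi|^2\le\int G^2|\nabla\chi|^2$. After an integration by parts, (4) yields
$$\mathcal I\ge\int\Big(2U|\chi'|-(v+\zeta)^2\chi'^2\Big)dx.$$
Choose $|\chi'|=U/(v+\zeta)^2$ up to a cutoff, and send the cutoff to infinity. Then
$$\mathcal I\ge\int\frac{U^2}{(v+\zeta)^2}\,dx. \tag{5}$$

*Step 3: $\zeta$ is usually negligible.* Let $\mathcal G$ be the set of $x$ such that $v(x+s)\le e^{s/\gamma}v(x)$ for all $s\ge0$. We have
$$\zeta=e^{-|\cdot|}*v''=e^{-|\cdot|}*v-2v.$$
Since $v$ is nondecreasing, this gives $\zeta\le v/(\gamma-1)$ on $\mathcal G$.

Once $v\ge\gamma K$, we have $v'/v\le1/\gamma$. Before that point, $\ln v$ increases by at most $\ln^+(\gamma K/c)\le\gamma$. By the rising sun lemma, the complement of $\mathcal G$ has length at most $\gamma^2$.

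Put $\xi=U/v$, so that $0\le\xi\le1$. From (5) and the length bound,
$$\int_{\mathcal G}\xi^2dx\le\Big(\frac{\gamma}{\gamma-1}\Big)^2\mathcal I,\qquad \int_{\mathbb R}\xi^2dx\le3\ell,\qquad \nu_0(\mathcal G)\ge1-\frac{2\gamma^2}\ell. \tag{6}$$

*Step 4: low degree keeps $\xi$ large.* Put $h=\ell^4$ and $a=v'/(v+hv')$. The function $\ln\frac v{v+hv'}$ starts at zero and is never positive. Between roots its derivative is $v'/v-a$, which is at least $ha^2$. Since $v\ge c$, its downward jumps total at most $\ln(1+hK/c)\le\gamma$. Therefore
$$\int(v'/v-a)\,dx\le\gamma,\qquad\int a^2dx\le\gamma/h.$$
Now $d\nu_0=(\xi'+\xi v'/v)\,dx$, and $\xi$ tends to zero at both ends of the line. The $\xi'$ term thus contributes nothing to the following integral, and
$$\int\frac{d\nu_0}{\xi+1/\ell}\le\int\Big(\frac{v'}v-a\Big)dx+\ell\int\xi a\,dx\le\gamma+\ell\sqrt{3\ell\gamma/h}\le\gamma+1.$$

Hölder's inequality, together with (6) and the density bound on $\nu_0$, gives
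$$\nu_0(\mathcal G)^{3/2}\le(\gamma+1)\Big(\int_{\mathcal G}(\xi+1/\ell)^2d\nu_0\Big)^{1/2}\le(\gamma+3)\sqrt{\mathcal I/\ell}+\frac{\gamma+1}\ell.$$
Hence $(\gamma+3)\sqrt{\mathcal I/\ell}\ge1-4\gamma^2/\ell$. Squaring proves the lemma. ∎

### Proof of Theorem 1

Put $q=\sqrt\kappa/4$. For $Z\in\mathbb R^{d/2\times d/2}$ with $\|Z\|\le q$, let
$$X_Z=\begin{pmatrix}qI&Z\\0&I\end{pmatrix},\qquad H_Z=X_Z^TX_Z.$$
Then $\operatorname{cond}(X_Z)\le4q$, so a multiple of $H_Z$ satisfies (1).

Suppose one $M$ achieves ratio at most $\kappa'$ for both $Z$ and $Z'$. Then $X_ZX_{Z'}^{-1}$ has condition number at most $\kappa'$. This matrix and its inverse contain the blocks $Z-Z'$ and $Z'-Z$, so $\|Z-Z'\|^2\le\kappa'$. Each $M$ therefore serves at most a fraction $(\sqrt{\kappa'}/q)^{d^2/4}$ of the ball $\|Z\|\le q$. Covering the ball with $2^{bd^2/2}$ such sets forces $\kappa'\ge q^2/16^b$. ∎

### Proof of Theorem 2

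*The hard distribution.* Put $\ell=\ln\kappa-2$. Let $\Lambda,Q$ be as in Lemma 2, and let $W$ be independent and uniform on $\mathcal B_1(I)$. Take
$$H=Q^T\Lambda^{1/2}W\Lambda^{1/2}Q.$$
Then $eH$ satisfies (1), and scaling does not affect $k_\epsilon$.

Fix $M$. The eigenvalues of $MH$ are those of $WA_0$, where $A_0=\Lambda^{1/2}QMQ^T\Lambda^{1/2}$. Let $x$ list their logarithms, which are almost surely distinct. Define
$$Z=\frac{2\mathcal E(x)+\mathcal D}{d^2}.$$
Apply Lemma 1 conditionally on $Q$, and then Lemma 2. This gives $\mathbf E\,e^{(1-\theta)d^2Z/2}\le e^{Cd^2}\theta^{-d^2/2}$.

Take $\theta=1/(b+1)$, and use Markov's inequality and a union bound over the codebook. With probability at least $1-e^{-d^2}$, every $M\in\mathcal M$ has
$$Z\le(b+\log_2b+C)\ln2. \tag{7}$$

Fix such an $H$ and any $M\in\mathcal M$. Let $K=k_\epsilon(MH)$, and suppose $K\le d/(2\ln^2\kappa)$. With $\gamma$ as in Lemma 3, we claim that
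$$\frac{\ell}{(\gamma+3)^2}\le Z+C. \tag{8}$$
To prove this we may assume $Z\le\ell$.

*Two measures.* Let $\rho$ attain $k_\epsilon(MH)$. Replacing each root by its modulus does not increase $|\rho|$ on the positive axis. So we may assume that $\rho$ has the form required by Lemma 3.

Put $n=\lceil\ell\rceil$. Call an index $i\le d-n$ *good* if $\rho$ has no critical point in $(e^{x_i},e^{x_{i+n}})$. At most $Kn\le d/\ell$ indices are not good. For good $i$, monotonicity gives $\rho(e^t)^2\le\epsilon$ for all $t\in[x_i,x_{i+n}]$.

Let $y$ attain the minimum defining $\mathcal D$. For each good $i$, give $\nu$ and $\nu_0$ mass $1/d$, spread uniformly on
$$\big[x_i,\ \min(x_i+1,\,x_{i+n})\big]\qquad\text{and}\qquad\big[y_i+\ell(i-1)/d,\ y_i+\ell i/d\big]$$
respectively. The intervals of the second kind have disjoint interiors, so $\nu_0$ has density at most $1/\ell$. Lemma 3 applies, and (8) will follow from $\mathcal I\le Z+C$.

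*The first term of $\mathcal I$.* If $T$ is uniform on $[0,1]$ and $a\ne0$, then $\Pr[|a+rT|<\eta|a|]\le4\eta$ for every real $r$ and every $\eta>0$. Hence
$$\mathbf E\ln^+\frac1{|a+rT|}\le\ln^+\frac1{|a|}+3.$$
Applying this twice shows that the average of $\Gamma$ between pieces $i\ne j$ of $\nu$ is at most $\Gamma(x_i-x_j)+C$. Within piece $i$, the average is at most
$$\Gamma(x_{i+n}-x_i)+C\le\frac1n\sum_{j=i+1}^{i+n}\Gamma(x_j-x_i)+C.$$
Summing, and using $2\mathcal E(x)/d^2\le\ell\le n$, we get $\iint\Gamma\,d\nu\,d\nu\le2\mathcal E(x)/d^2+C$.

*The second term of $\mathcal I$.* The integral $\int(F-F_0)^2$ equals the integral of $2|a-F_0(t)|$ over the points $(t,a)$ between the two graphs. Since $F_0$ is $(1/\ell)$-Lipschitz, $|a-F_0(t)|\le|F_0^{-1}(a)-t|/\ell$. Integrating first in $t$ gives
$$\int(F-F_0)^2\le\frac1\ell\int\big(F^{-1}(a)-F_0^{-1}(a)\big)^2da.$$
The last integral is the optimal quadratic cost of transporting $\nu$ to $\nu_0$. Matching the $i$th pieces moves points by at most $|x_i^0-y_i-\ell i/d|+3$. Therefore
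$$\int(F-F_0)^2\le\Big(\frac{\sqrt{\mathcal D}}d+\frac3{\sqrt\ell}\Big)^2\le\frac{\mathcal D}{d^2}+C.$$

This proves (8). Combining it with (7) gives
$$\gamma+3\ge\sqrt{\frac{\log_2\kappa}{b+\log_2b+C}}.$$
Since $e^{\gamma+3}\le(1+K/c)\ln^5\kappa$, the theorem follows. ∎

### Proof of Theorem 3

Put $\ell=\ln\kappa$. We always have $k_\epsilon\le d$, so we may assume $d\ge\ell^4$ provided we also treat smaller $d$, which we do at the end. Set
$$\gamma=1+\sqrt{\log_2\kappa/b},\qquad\delta=1/\ell.$$
Cover $[-1,\ell+1]$ by $J$ consecutive bins of width $\delta$, where $J\delta\le\ell+3$. We first fix $H$ and show that a random preconditioner succeeds with sufficiently large probability.

*Root counts and cluster widths.* Suppose $A\in\mathcal B_1(H)$ has $n_j$ log-eigenvalues in bin $j$. Define
$$N_0=J,\qquad N_j=\big\lceil N_{j-1}e^{\gamma n_j/d+1/J}\big\rceil,\qquad k_j=N_j-N_{j-1},$$
$$u_j=\delta\sum_{i=0}^{j-1}N_i,\qquad p_j=\frac{u_j+\delta N_{j-1}}{k_j},\qquad\tau_j=\ln\frac{N_j}{N_{j-1}}.$$
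Then $N_J\le Je^{\gamma+2}$ and $\tau_j\ge\gamma n_j/d+1/J$. Also $N_{j-1}/k_j\le1/\tau_j\le J$, so $p_j\le C\ell^3$.

Let $h_j=u_j/N_{j-1}-u_j/N_j$. Since $u_{j+1}/N_j=u_j/N_j+\delta$, telescoping gives $\sum_jh_j\le J\delta$. Moreover,
$$\frac{u_j}{k_j}=\frac{h_j}{4\sinh^2(\tau_j/2)}\le\frac{h_j}{\tau_j^2}.$$
It follows that
$$\sum_jn_j^2p_j\le d^2\Big(\frac{\ell+3}{\gamma^2}+\delta\Big). \tag{9}$$
Since $p_j\le(J+1)\delta/\tau_j$, we also have $\sum_jn_jp_j\le Cd\ell^3/\gamma\le Cd^2/\ell$.

*Squeezing the spectrum.* Let $\Psi(A)$ keep the eigenvectors of $A$, and contract the log-eigenvalues in bin $j$ toward their mean $\bar x_j$ by the factor $e^{-p_j}$. This preserves bins and order. Hence $\Psi$ is injective and maps $\mathcal B_1(H)$ into $\mathcal B_{1+\delta}(H)$.

We bound its Jacobian using (2).

- The element $dx$ is multiplied by at least $\prod_je^{-p_jn_j}$.
- Each pair inside bin $j$ contributes a factor of at least $e^{-p_j-\delta}$.
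- The product over pairs in different bins does not decrease. Its logarithm is concave and invariant under permutations within bins, and the new spectrum is a convex combination of such permutations of the old one.

Let $M$ be uniform on $\mathcal B_{1+\delta}(I)$. By (3) and (9), the matrix $H^{1/2}MH^{1/2}$ lies in the image of $\Psi$ with probability at least $q$, where
$$\ln\frac1q=\frac{d^2}2\Big(\frac{\ell+3}{\gamma^2}+\frac C\ell\Big)\le\frac{bd^2\ln2}2\Big(1-\frac1\gamma+\frac C\ell\Big). \tag{10}$$
The inequality uses $\ell=(\gamma-1)^2\,b\ln2$ and $b\ge1$.

*The polynomial.* Let $\rho(\lambda)=\prod_j(1-\lambda e^{-\bar x_j})^{k_j}$, taking $\bar x_j$ anywhere in bin $j$ if that bin is empty. Let $x$ be within $\eta=e^{-\ell^4}$ of a log-eigenvalue of $\Psi(A)$ in bin $j$.

Each of the $k_j$ factors from bin $j$ has magnitude at most $4\delta e^{-p_j}\le e^{-p_j}$. A factor from another bin $i$ has magnitude at most $e^{(x-\bar x_i)_+}$. Hence
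$$\ln|\rho(e^x)|\le-k_jp_j+\delta\sum_{1\le i<j}k_i(j-i+1)+N_J\eta\le-\delta N_0+N_J\eta\le-1.$$
The power $\rho^{\lceil\frac12\ln(1/\epsilon)\rceil}$ reaches accuracy $\epsilon$, and its degree is at most $C\ell^2e^\gamma\ln(1/\epsilon)$.

*The codebook.* The Hessians in (1) have an $\eta$-net in operator norm of size at most $\exp(2d^2\ell^4)$. Passing from $H$ to a net point moves the log-eigenvalues of $MH$ by at most $\eta$.

Draw $\lceil3d^2\ell^4/q\rceil$ independent matrices $M$. With positive probability, every net point is served by one of them. Since $1/\gamma\ge1/(2\sqrt\ell)$, (10) shows that this codebook has at most $2^{bd^2/2}$ elements. Each has condition number at most $e^{2+2\delta}<8$.

*Small dimensions.* Suppose $d<\ell^4$. If $d\le\ell^2e^\gamma$, then $M=I$ already satisfies the theorem. Otherwise, we only need a sharper bound on $\sum_jn_jp_j$. Since $\tau_j^2\ge\gamma n_j/(dJ)$ and $\tau_j\ge\gamma n_j/d$,
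$$\sum_jn_jp_j\le\sum_j\frac{n_jh_j}{\tau_j^2}+\delta\sum_j\frac{n_j}{\tau_j}\le\frac{Cd\ell^3}{\gamma}.$$
The slack in (10) is of order $bd^2/\gamma$, and $b\ge\ell/\gamma^2$. It absorbs this term whenever $d\ge C'\ell^2\gamma^2$ for a large enough absolute constant $C'$, and the argument above then goes through. In the remaining case, $d\le C'\ell^2\gamma^2\le C'\ell^2e^\gamma$, so $M=I$ again suffices. ∎

### Proof of Theorem 4

*Part (i).* The vectors $s_ja_j$, $s_ja'_j$, $Aa_j$ and $Aa'_j$ are integral, and
$$A^{-1}=\sum_js_j\,a_ja_j'^T.$$
The absolute row sums of $A$ are at most $B^2$. So the checkpoints are integer vectors with entries of magnitude at most $B^2$, and $\prod_js_j=\det A\le B^{2d}$. It follows that $\sum_{j\le J}m_j\le4d/k\le d$.

For $k\le d$, the stored data therefore take $O(d^2p/k)$ bits, and some $k=O(1+p/b)$ meets the budget. If that $k$ exceeds $d$, we store nothing and read $H$ in $d$ passes. The Smith form is computable in polynomial time [17], and the solver makes $6k$ passes.

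For correctness, let $c_{ji}=R\{R^ia'_j\}-\{R^{i+1}a'_j\}$. These vectors in $\{0,\dots,R-1\}^d$ are the successive base-$R$ digits of $\{a'_j\}$. They satisfy $Ac_{ji}=Ru'_{ji}-u'_{j,i+1}$.

Since $Az\equiv g\pmod{R^2}$ and $|c_{ji}^Tg|\le dRB<R^2/2$, step 4 gives $\beta_{ji}=c_{ji}^Tg$. The digits omitted in step 5 contribute at most $dB/R<1/2$. Hence $\sigma_j$ equals the integer $s_j\{a'_j\}^Tg$, which is congruent to $s_ja_j'^Tg$ modulo $s_j$.

For $j>J$ the vector $sa_j$ is integral. Therefore
$$sR^2A^{-1}g\equiv\psi:=\sum_{j\le J}\sum_it_{ji}\{R^ia_j\}\pmod{\mathbb Z^d},\qquad\|\psi\|_\infty\le dR.$$
The integer vector $sR^2A^{-1}g-\psi$ solves the system in step 7. Since $A\succeq I$ and $s\le R$, its entries have magnitude at most $R^3\sqrt dB+dR<R^4/2$. So it equals $z'$, and
$$\|\hat w-BA^{-1}g\|_\infty\le dB/R.$$

In the $H$-norm this error is at most $B^3/R\le B^{-2}$, while $\|w^*\|_H\ge B^{-1/2}$ for $g\ne0$. (For $g=0$ the output is zero.) Finally, $BA^{-1}=(H+I/B)^{-1}$ and $\lambda_{\min}(H)\ge1/\kappa$, so the perturbation adds relative error at most $\kappa/B$. The total relative error is at most $2\kappa/B$.

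*Part (ii).* Scale $g$ to unit length. Round $2^qH$ and $2^qg$ entrywise to integers $\bar H$ and $\bar g$. For a suitable $q=O(\log(d\kappa))$, this changes the solution by a relative $H$-norm error of $O(d\kappa2^{-q})\le1/10$.

Store a symmetric matrix $E$ that approximates each entry of $2^qH-\bar H$ to within $1/(4d)$. This takes $\lceil\log_22d\rceil$ bits per entry. For $c\in\{0,1\}^d$, rounding $2^qHc-Ec$ gives $\bar Hc$ exactly, and $Hc=\nabla f(\tilde w+c)-\nabla f(\tilde w)$. An exact product of $\bar H$ with a $p$-bit vector thus costs $p$ passes.

Apply part (i) to $\bar H$ and $\bar g$, with one further bit per entry and a sufficiently large $p=O(\log(d\kappa))$. This takes $O(p^2)$ passes and gives total relative error at most $1/2$, which reduces the gap by a factor of four. ∎
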